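# Submodularity of Product Adoption by Node Deletion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A viral marketing campaign chooses a few seed users and relies on word of mouth to reach the rest. Bhagat, Goyal and Lakshmanan [1] introduced the LT-C model, a linear threshold model with independent uniform thresholds in which an influenced user may adopt, promote or inhibit a product. Their main theorem says that the expected number of adopters is a monotone submodular function of the seed set. Their proof, like the classical one of Kempe et al. [6], builds a second random process on "live edges" and matches it to the diffusion round by round.

We prove the theorem in full by a short induction on the number of nodes. Whether a node becomes active can be read off the network from which that node has been deleted. This gives a known recursion for activation probabilities, and we observe that a single step of the recursion preserves monotonicity and submodularity. The proof is self-contained and needs no live edges, sums over paths, or conditioning on the history of the diffusion.

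**Categories and Subject Descriptors** G.3 [Probability and Statistics]: Stochastic processes
**General Terms:** Theory.
**Keywords:** Product adoption, Linear threshold model, Submodularity.

## 1. INTRODUCTION

The basic algorithmic question of viral marketing is which $k$ users to target so that many others end up buying a product. In the Linear Threshold (LT) model [6], a user becomes active when the total weight of her active neighbors reaches her random threshold. The LT-C model of Bhagat et al. [1] separates activation from adoption. An active user receives a random color, which determines whether she buys the product and how strongly she recommends it. In both models, the guarantee for greedy seed selection rests on the objective being monotone and submodular.

Submodularity can fail for fixed thresholds, so any proof has to use their randomness. It is tempting to say that a node's activation probability is the weighted sum of those of its in-neighbors, and to argue by induction. On a graph with cycles this induction is circular, and the identity is false.

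**Example 1.** Ann is the only seed, and everyone recommends the product at full strength. Ann and Cho each influence Ben with weight $1/2$, and Ben influences Cho with weight $1/2$. Then Ben becomes active with probability $1/2$ and Cho with probability $1/4$. The weighted sum at Ben is $\frac12\cdot1+\frac12\cdot\frac14=\frac58$, which is too large because it counts influence that came from Ben himself. If we evaluate Ben's neighbors in the network *without Ben*, Cho is never active and the sum is the correct value $1/2$. □

Deleting the node repairs the identity in general, as Venkatramanan and Kumar [10] showed. Our point is that it also removes the circularity, since the neighbors are now evaluated in a smaller network. The contributions are as follows.

- We prove the main theorem of [1] (Theorem 2, there and here) by induction on the number of nodes. The proof covers every directed graph and all weights, ratings and node parameters that the model allows (Section 3).
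- We compare the argument with earlier proofs. As a supplement, not needed for the main theorem, we show that deletion also proves the theorem of Mossel and Roch [8] on monotone submodular activation functions with independent uniform thresholds (Section 4).

Section 2 describes earlier work, and Section 5 concludes.

## 2. BACKGROUND AND RELATED WORK

**Background.** Write $S+x$ for $S\cup\{x\}$ and $S-x$ for $S\setminus\{x\}$. For a function $h$ on the subsets of a finite set $V$, the *marginal gain* of $x$ is
$$\Delta_xh(S)=h(S+x)-h(S),$$
which is zero when $x\in S$. The function $h$ is monotone and submodular exactly when every $\Delta_xh$ is nonnegative and nonincreasing in $S$. Nonnegative linear combinations preserve this property. If also $h(\emptyset)=0$, then choosing $k$ elements greedily by exact marginal gain achieves at least $1-1/e$ times the maximum over sets of size $k$ [9].

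**Related Work.** Kempe et al. [6] prove submodularity under LT by letting each node keep at most one random incoming edge. They show that the set reachable from the seeds along these live edges has the same distribution as the final active set. Bhagat et al. [1] adapt this argument to colors, using a timed selection of live edges. One can instead fix the colors first and then apply [6], as Lu and Lakshmanan [7] do in a related model. We also fix the colors first.

The closest work to ours is that of Venkatramanan and Kumar [10]. Their Lemma 3.1, summed over time, is our recursion (3), so we claim no novelty for that identity. They expand it into probabilities of acyclic paths in a Markov chain, and obtain submodularity from a series of lemmas that decompose those paths. Path expansions are also used to compute the spread [4, 5], and on acyclic graphs the recursion holds without deletion [4]. What we add is the induction on the recursion itself, which makes the expansion unnecessary.

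Mossel and Roch [8] treat all monotone submodular activation functions by coupling four diffusions. Wu et al. [11] report a simplified proof of that result. We have seen only their abstract and make no comparison with it. Higher-order versions of submodularity were established for acyclic graphs by Chen et al. [3], and recently for all graphs by Chen [2], who uses signed live-edge weights and a decision tree.

## 3. PROPOSED PROOF

Let $G=(V,E,W)$ be a finite directed graph with weights $w_{u,v}\ge0$, taken to be zero on non-edges, such that $\sum_u w_{u,v}\le1$ for every $v$. Each user $u$ has a rating $r_{u,i}\in[r_{\min},r_{\max}]$ of the product $i$, where $r_{\min}<r_{\max}$, and parameters $\lambda_u,\mu_u\in[0,1]$.

### 3.1 LT-C Model

We recall the model of [1]. On becoming active, a node $u$, whether or not it is a seed, takes a permanent random color. The color determines its normalized rating $\rho_u\in[0,1]$.

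| State | Color | Probability | $\rho_u$ |
|---|---|---|---|
| ADOPT | green | $\lambda_u$ | $(r_{u,i}-r_{\min})/(r_{\max}-r_{\min})$ |
| PROMOTE | blue | $(1-\lambda_u)\mu_u$ | $1$ |
| INHIBIT | red | $(1-\lambda_u)(1-\mu_u)$ | $0$ |

The influence of an active set $A$ on a node $v$ is
$$f_v(A)=\sum_{u\in A}p_{u,v},\qquad\text{where } p_{u,v}=w_{u,v}\,\rho_u. \tag{1}$$
Thus $p_{u,v}\ge0$ and $\sum_u p_{u,v}\le1$.

Each node $v$ has a threshold $\theta_v$, uniform on $[0,1]$. Initially the active set is the seed set $S$. In each round, every inactive node $v$ with $\theta_v\le f_v(A)$ joins the current active set $A$. The diffusion ends when a round adds no node. All thresholds and color choices are independent, so we may draw every node's color in advance and reveal it if the node becomes active.

For $U,S\subseteq V$, let $A_U(S)$ be the final active set when the diffusion runs on the subgraph induced by $U$, with seeds $S\cap U$. The weights, colors and thresholds are left unchanged.

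### 3.2 Maximizing Product Adoption

The *spread* $\sigma(S)$ is the expected number of green nodes in $A_V(S)$.

**Problem 1** ([1]). *Given an LT-C instance and a budget $k$, find a set $S$ of $k$ seeds with the largest spread.*

For completeness we include the hardness result of [1], using the reduction of [6].

**Theorem 1.** *Problem 1 is NP-hard.*

PROOF. Take an instance of Vertex Cover without isolated nodes. Direct each edge both ways, with $w_{u,v}=1/\deg(v)$, and set $\lambda_v=1$ and $r_{v,i}=r_{\max}$ for all $v$. If $S$ is a cover, every other node receives influence $1$, so $\sigma(S)=|V|$. If $S$ misses an edge $\{u,v\}$, then with positive probability $\theta_u>1-1/\deg(u)$ and $\theta_v>1-1/\deg(v)$. In that event each of $u,v$ needs the other to be active first, so $\sigma(S)<|V|$. □

We now prove the main theorem.

**Theorem 2.** *In every LT-C instance, $\sigma$ is monotone and submodular.*

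PROOF. Fix the colors. The $p_{u,v}$ are then constants, and the thresholds remain independent and uniform. For $v\in U\subseteq V$, put
$$a^U_v(S)=\Pr[v\in A_U(S)].$$
The spread is the average over colorings of $\sum_{v\text{ green}}a^V_v(S)$, with probabilities that do not depend on $S$. So it suffices to show that every $a^U_v$ is monotone and submodular. We use induction on $|U|$.

Suppose $v\notin S$. As long as $v$ is inactive it influences nobody, so the diffusions on $U$ and on $U-v$ have the same active sets. Hence $v$ becomes active exactly when some active set of the diffusion on $U-v$ exerts influence at least $\theta_v$ on it. The final set exerts the most, so
$$v\in A_U(S)\iff\theta_v\le f_v\big(A_{U-v}(S)\big). \tag{2}$$
The quantity $f_v(A_{U-v}(S))$ lies in $[0,1]$ and is independent of the uniform variable $\theta_v$. The probability of (2) is therefore $\mathbb E\,f_v(A_{U-v}(S))$. By (1) and linearity of expectation,
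$$a^U_v(S)=\begin{cases}1,&v\in S,\\ g(S),&v\notin S,\end{cases}\qquad\text{where}\quad g(S)=\sum_{u\in U-v}p_{u,v}\,a^{U-v}_u(S). \tag{3}$$

The function $g$ is monotone and submodular by the induction hypothesis (when $|U|=1$ it is zero), and $g\le\sum_u p_{u,v}\le1$. From (3),
$$\Delta_x a^U_v(S)=\mathbf 1[v\notin S]\cdot\begin{cases}1-g(S),&x=v,\\ \Delta_xg(S),&x\ne v.\end{cases} \tag{4}$$
In either case both factors are nonnegative and nonincreasing in $S$, and hence so is their product. □

## 4. PROOF EVALUATION

### 4.1 Comparison with Earlier Proofs

**Live edges.** The shortest earlier proof we know fixes the colors and then follows [6]. It defines a second random model. In each of the two models it computes the probability that a node becomes active in the next round, given the history so far. This requires the conditional law of the thresholds, and of the edge choices, at the nodes that are still inactive. An induction over rounds then identifies the joint distributions of the active sets, and finally reachability is shown to be submodular.

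Our proof never determines the distribution of the active set, because the spread depends only on the activation probabilities of single nodes. Once the colors are fixed, its only probability calculation is $\Pr[\theta\le Y]=\mathbb EY$, for $\theta$ uniform and independent of $Y\in[0,1]$. The longer argument does yield a representation that is useful for sampling, but Theorem 2 does not need it.

**Paths.** The proof in [10] starts from the time-indexed form of (3). It then introduces a reversed Markov chain, derives a path formula, and splits paths at the added seed (Lemmas 4.1–4.4, two sublemmas, and Lemmas 5.1–5.2 there). Equation (4) replaces all of these steps.

### 4.2 Nonlinear Activation Functions

Deletion also applies to general monotone submodular activation functions, for which a live-edge probability distribution need not exist [6]. The induction then has to carry more information. Nothing in Section 3 depends on this subsection.

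**Theorem 3** (Mossel and Roch [8]). *Replace (1) by fixed monotone submodular functions $f_v:2^V\to[0,1]$ with $f_v(\emptyset)=0$, keeping the thresholds independent and uniform. For every monotone submodular $h:2^V\to\mathbb R$, the function $S\mapsto\mathbb E\,h(A_V(S))$ is monotone and submodular.*

PROOF. By induction over rounds, $A_U(S)$ is the smallest set $B$ with $S\cap U\subseteq B\subseteq U$ such that $f_u(B)<\theta_u$ for all $u\in U\setminus B$. It is therefore nondecreasing in both $U$ and $S$, which proves monotonicity. It is also unchanged if one of its own nodes is added as a seed. The argument for (2) used only monotonicity of $f_v$, so (2) still holds. That argument also gives $A_U(S)=A_{U-v}(S)$ whenever $v\notin A_U(S)$.

Fix $x\in V$ and put $S_U=(S+x)\cup(V\setminus U)$. Call $K(S)$ a *$U$-weight* if it is a fixed nonnegative function, nonincreasing in each argument, of the sets
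$$S,\qquad A_U(S),\qquad A_Q(S_U)\quad(U\subseteq Q\subseteq V).$$
Products of $U$-weights are $U$-weights. For fixed thresholds, a $U$-weight is nonincreasing in $S$. It does not depend on the threshold of any node outside $U$, since in each of these diffusions such a node is either absent or a seed.

We claim that for every $U$, every $U$-weight $K$ and every monotone submodular $h$,
$$\mathbb E\Big[K(S)\,\big(h(A_U(S+x))-h(A_U(S))\big)\Big]\quad\text{is nonincreasing in }S. \tag{5}$$
The case $U=V$, $K=1$ proves the theorem. We use induction on $|U|$. For $U=\emptyset$ the expression is zero.

Fix an order on $V$, and let $D(S)=A_U(S+x)\setminus A_U(S)$. Adding the nodes of $D(S)$ in order gives
$$h(A_U(S+x))-h(A_U(S))=\sum_{v\in U}\mathbf 1[v\in D(S)]\;\Delta_vh\big(A_U(S)\cup\{u\in A_U(S+x):u<v\}\big).$$
Since $A_U(S+x)=A_U(S_U)$, the last factor is a $U$-weight and can be absorbed into $K$. It remains to show that $\mathbb E\big[K(S)\,\mathbf 1[v\in D(S)]\big]$ is nonincreasing for every $v\in U$ and every $U$-weight $K$.

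If $v=x$, the indicator equals $\mathbf 1[x\notin A_U(S)]$, so the product is nonincreasing for every choice of thresholds. If $v\ne x$, then by (2) we have $v\in D(S)$ exactly when
$$v\notin S\quad\text{and}\quad f_v(A_{U-v}(S))<\theta_v\le f_v(A_{U-v}(S+x)).$$
On this event $A_U(S)=A_{U-v}(S)$. Also $v\in A_U(S+x)\subseteq A_Q(S_U)$ for every $Q\supseteq U$, so $A_Q(S_U)=A_Q(S_U+v)=A_Q(S_{U-v})$. Making these substitutions in $K$ defines a $(U-v)$-weight $K'$ that agrees with $K$ on the event. Since $K'$ does not depend on $\theta_v$, integrating over $\theta_v$ gives
$$\mathbb E\big[K(S)\,\mathbf 1[v\in D(S)]\big]=\mathbb E\Big[\mathbf 1[v\notin S]\,K'(S)\,\big(f_v(A_{U-v}(S+x))-f_v(A_{U-v}(S))\big)\Big].$$
This is the expression in (5) for the smaller set $U-v$, the weight $\mathbf 1[v\notin S]K'(S)$ and the function $f_v$. It is nonincreasing by the induction hypothesis. □

## 5. CONCLUSIONS AND FUTURE WORK

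Submodularity of the LT-C spread follows from two facts. With the colors fixed, the activation probability of a non-seed is a nonnegative combination, of total weight at most one, of activation probabilities in a smaller network. Raising that function to $1$ on the seed sets containing the node keeps it monotone and submodular.

The proof of Theorem 2 treats each coloring separately, so it also allows the colors of different users to be correlated, provided they are drawn in advance, independently of the thresholds and the seeds. It does not cover opinions that depend on which neighbors caused the activation. It would be interesting to know whether deletion can handle such models, and whether it gives a short proof of the higher-order theorem of [2].
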